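# A Parity Law for Consistent Conjectures in Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns with a conjecture descends its cost while predicting how its opponents will react. We ask when a continuous game has an equilibrium at which all such predictions are correct. We consider affine conjectures and smooth costs that are strongly convex in the joint action and asymptotically homogeneous. The answer depends on the parity of the dimensions of the action spaces. If at most one dimension is odd, every game has a consistent equilibrium, and generically the conjectured slopes are finite. If two or more are odd, an open set of quartic games has none. More precisely, the least number of consistent equilibria of a generic game is a Gaussian multinomial coefficient evaluated at $-1$. For quadratic games, it is the same polynomial evaluated at $+1$.

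## 1. Introduction

A conjectural variations equilibrium is a joint action that each player finds optimal, given its model of how the others respond. Without a restriction on the models, the concept predicts very little. The classical restriction is *consistency*: each conjectured response must agree with the actual response of opponents who act on conjectures of their own [3].

Chasnov, Fiez, and Ratliff [5] use conjectures to organize gradient-based learning in smooth $n$-player games. Their implicit conjecture differentiates the first-order condition of an opponent. It is correct against an opponent who holds no conjecture, and it is generally wrong once the opponent adopts one. They note that their learning rules mostly miss consistent outcomes, and they suggest adapting the conjectures as a direction for research. They also use quadratic games as local models of general ones.

Before designing a rule that learns consistent conjectures, one should know that there is something to learn. The use of local models suggests the following question.

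> *If every local quadratic model of a game has an equilibrium with correct conjectures, must the game itself have one?*

Strongly convex costs are a natural test, since all their quadratic models have such equilibria (Appendix A). We find that the answer is yes precisely when at most one player has an odd-dimensional action space. For example, existence is guaranteed for two players who control $2$ and $3$ variables, and it can fail for two players who control $3$ variables each.

**Contributions.** Let player $i$ act in $\mathbb R^{d_i}$, and let $d=\sum_i d_i$.

- If at most one $d_i$ is odd, we prove existence and show that a generic game has at least $\lfloor d/2\rfloor!/\prod_i\lfloor d_i/2\rfloor!$ consistent equilibria. An open set of quartic games attains this bound.
- In every other case, we construct an open set of quartic games with no consistent equilibrium. No rule for adapting conjectures can approach consistency in these games while keeping actions bounded.
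- For strongly convex quadratic games, we show that the sharp generic lower bound is $d!/\prod_i d_i!$. Quadratic models therefore cannot detect the obstruction.

**Related Work.** Consistent conjectures were developed for oligopoly by Bresnahan [3] and Perry [15]; see also [1, 9]. For two scalar players, our equilibrium notion is that of constant consistent conjectures, which Possajennikov [16] links to evolutionary stability. Consistent equilibria have been observed in human–machine experiments [6]. A different notion of consistency, for update rules, is studied in [18].

Known existence results concern special models, such as Cournot competition, public goods, and electricity markets; see the discussion in [14]. The closest work is by Calderone, Chasnov, Burden, and Ratliff [4], who solve two-player quadratic games through invariant subspaces. They observe that a solution can fail to be real when it separates a conjugate pair of eigenvectors. This cannot happen with positive definite Hessians. We know of no earlier existence theorem for general non-quadratic costs with vector actions.

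Two of our tools come from other fields. For fixed Hessians, the consistency equations turn out to be the joint congruence equations of blind source separation. Their log-determinant potential, and its use to obtain a solution, are due to Yeredor et al. [19], with a block version in [17]. From general equilibrium theory we take index counting [7], as well as the device of relaxing a problem to subspaces and removing the relaxation generically [8].

**Organization.** Section 2 defines consistent equilibria and gives them a geometric form. Section 3 proves the parity law. Section 4 contains examples, and Section 5 concludes. Quadratic games are treated in Appendix A.

## 2. Learning with Consistent Conjectures

There are $n\ge2$ players. Player $i$ chooses $x_i\in X_i=\mathbb R^{d_i}$ and has a cost $f_i\in C^\infty(X,\mathbb R)$, where $X=X_1\times\dots\times X_n=\mathbb R^d$. We write $\nabla f_i$ and $H_i=\nabla^2f_i$ for the full gradient and Hessian, and $D_i$, $D_{-i}$ for partial derivatives.

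Suppose player $i$ holds an affine conjecture with slope $L_i\in\mathbb R^{(d-d_i)\times d_i}$. The learning rule of [5] then moves $x_i$ against the vector
$$g_i^L(x)=D_if_i(x)+L_i^\top D_{-i}f_i(x).$$
Given $x_i$, the opponents are at rest when $g^L_{-i}(x)=0$. Consistency requires $L_i$ to be the implicit conjecture defined by this equation.

**Definition 1** (Consistent Conjectural Variations Equilibrium). *A pair $(x,L)$ is a CCVE if $g^L(x)=0$ and, for every $i$, the matrix $D_{-i}g^L_{-i}(x)$ is invertible and*
$$L_i=-\big(D_{-i}g^L_{-i}(x)\big)^{-1}D_ig^L_{-i}(x).\tag{1}$$

Setting the opponents' slopes to zero on the right of (1) recovers the implicit conjecture of [5]. The restriction to affine conjectures is standard [4, 16]. If slopes may vary with $x$, their derivatives enter (1) as free parameters, and consistency admits continua of outcomes [9, 11].

**Definition 2** (Admissible Game). *A game is admissible if there are $\mu>0$ and $m_1,\dots,m_n\ge2$ such that, for each $i$,*
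$$\mu(1+|x|)^{m_i-2}I\preceq H_i(x)\preceq\mu^{-1}(1+|x|)^{m_i-2}I\quad\text{for all }x,$$
*and $H_i(x)x-(m_i-1)\nabla f_i(x)=o(|x|^{m_i-1})$ as $|x|\to\infty$.*

The last condition is an asymptotic form of Euler's identity for homogeneous functions. On bounded sets, admissibility asks only that the Hessians be positive definite. Examples include strongly convex quadratics, ridge-regularized logistic losses, and strongly convex polynomials whose leading form has a positive definite Hessian away from the origin.

In an admissible game, the Hessians have condition number at most $\kappa=\mu^{-2}$, and
$$N_i(x):=(m_i-1)H_i(x)^{-1}\nabla f_i(x)=x+o(|x|).\tag{2}$$
By convexity, a player at a CCVE globally minimizes its cost along its conjecture. The second-order condition of [5] also holds.

### 2.1 Conjectures as Subspaces

The graph of $L_i$ is a $d_i$-dimensional subspace $E_i\subset X$. It consists of the joint displacements that player $i$ believes it can cause. Allowing arbitrary subspaces amounts to allowing infinite slopes. Throughout, $V_i$ is a matrix whose columns form a basis of $E_i$, and $V=[V_1\ \cdots\ V_n]$.

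**Definition 3** (Extended CCVE). *A point $x$ and subspaces $E=(E_1,\dots,E_n)$ with $\dim E_i=d_i$ form an extended CCVE if*
$$u_i:=V_i^\top\nabla f_i(x)=0,\qquad C_{ij}:=V_i^\top H_i(x)V_j=0\qquad\text{for all }i\text{ and }j\ne i.\tag{3}$$
*It has finite slopes if $E_i\cap X_{-i}=\{0\}$ for every $i$. It is regular if the Jacobian of (3) with respect to $(x,E)$ is invertible.*

System (3) has $d+\sum_{i\neq j}d_id_j$ equations and as many unknowns. None of these notions depends on the choice of bases.

Let $\mathcal S$ be the set of *splittings*, meaning tuples $E$ with $X=E_1\oplus\dots\oplus E_n$. It is open in a product of Grassmannians. For $E\in\mathcal S$, let $P_i$ be the projection onto $E_i$ along the other summands, so that $\sum_iP_i=I$. Each set $\{E\in\mathcal S:\max_i\|P_i\|\le c\}$ is compact, because a limit of complementary projections consists of complementary projections of the same ranks.

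**Lemma 1.** *Let $H_1,\dots,H_n\succ0$ have condition number at most $\kappa$, and suppose $V_i^\top H_iV_j=0$ for all $i\ne j$. Then $E\in\mathcal S$, the matrix $W=[H_1V_1\ \cdots\ H_nV_n]$ is invertible, and*
$$P_i=V_i(V_i^\top H_iV_i)^{-1}V_i^\top H_i,\qquad\|P_i\|\le\sqrt\kappa.\tag{4}$$
*In a game with positive definite Hessians, the CCVE are exactly the extended CCVE with finite slopes.*

*Proof.* The matrix $W^\top V$ is block diagonal with positive definite blocks, so $V$ and $W$ are invertible. The kernel of $P_i$ is $H_i$-orthogonal to its range. Thus $P_i$ is the $H_i$-orthogonal projection onto $E_i$, which gives (4).

For finite slopes, take $V_i$ with blocks $I$ and $L_i$. Then $g_j^L=u_j$ and $Dg_j^L=V_j^\top H_j$. Equation (1) gives $Dg^L_{-i}V_i=0$, that is, $C_{ji}=0$ for $j\ne i$.

Conversely, assume (3). Since $Dg^L=W^\top$ is invertible, the kernel of $Dg^L_{-i}$ has dimension $d_i$ and therefore equals $E_i$. This kernel meets $X_{-i}$ trivially, so $D_{-i}g^L_{-i}$ is invertible and (1) follows. $\square$

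A *quadratic perturbation* replaces each $f_i$ by $f_i+\frac12x^\top S_ix+b_i^\top x$, with $S_i$ symmetric. Small quadratic perturbations preserve admissibility.

**Lemma 2.** *For Lebesgue almost every sufficiently small quadratic perturbation of an admissible game, all extended CCVE are regular and have finite slopes.*

*Proof.* By Lemma 1, all solutions lie in $X\times\mathcal S$. There, the derivative of $(u,C)$ with respect to $(S,b)$ is onto. Indeed, $V^\top S_iV$ is an arbitrary symmetric matrix, so $S_i$ moves the blocks $(C_{ij})_{j\ne i}$ freely, and $b_i$ then moves $u_i$ freely. The parametric transversality theorem [10] shows that, for almost every $(S,b)$, the derivative in $(x,E)$ is onto at every solution. This is regularity.

The splittings with an infinite slope form a finite union of submanifolds of positive codimension. Apply the same theorem to the product of $X$ with each of them. There are now more equations than unknowns, so for almost every $(S,b)$ there is no solution. $\square$

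### 2.2 A Potential for Consistency

For fixed $H=(H_1,\dots,H_n)$ with $H_i\succ0$, define
$$\phi_H(E)=\tfrac12\sum_i\log\det(V_i^\top H_iV_i)-\log|\det V|,\qquad E\in\mathcal S.$$
This is a basis-independent form of the objective in [17, 19]. We also need the Gaussian multinomial coefficient, which is the polynomial
$$G(z)=\frac{[d]_z!}{[d_1]_z!\cdots[d_n]_z!},\qquad[m]_z!=\prod_{k=1}^m(1+z+\dots+z^{k-1}).$$
It satisfies $G(1)=d!/\prod_id_i!$. Taking a factor $1+z$ out of each term with even $k$ gives
$$G(-1)=\begin{cases}\dfrac{\lfloor d/2\rfloor!}{\prod_i\lfloor d_i/2\rfloor!}&\text{if at most one }d_i\text{ is odd},\\[2mm]0&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 3.** *The function $\phi_H$ is proper and bounded below. Its critical points are the splittings with $C_{ij}=0$ for all $i\ne j$. The manifold $\mathcal S$ has Euler characteristic $G(-1)$, and its mod 2 Betti numbers sum to $G(1)$.*

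*Proof.* The function $e^{-\phi_H}$ extends continuously to the compact product of Grassmannians, where it vanishes exactly off $\mathcal S$. This proves the first claim.

A chart around $E$ is given by
$$V_i(Z)=V_i+\sum_{j\ne i}V_jZ_{ji}.\tag{6}$$
Thus $V(Z)=V(I+Z)$, where $Z$ has zero diagonal blocks. Since $\operatorname{tr}Z=0$, the term $\log|\det V|$ has zero derivative at $Z=0$. With $C_{ii}=V_i^\top H_iV_i$, we obtain
$$d\phi_H[Z]=\sum_{i\ne j}\operatorname{tr}\big(C_{ii}^{-1}C_{ij}Z_{ji}\big),\tag{7}$$
which proves the second claim.

Finally, $E\mapsto(E_1,E_1\oplus E_2,\dots)$ is a fiber bundle over the manifold of real partial flags. Its fibers are affine spaces, so it is a homotopy equivalence. The mod 2 Poincaré polynomial of this flag manifold is $G(z)$ [2]. $\square$

## 3. The Parity Law

**Theorem 1.** *Fix $n\ge2$ and positive integers $d_1,\dots,d_n$.*

*(i) Every admissible game with these dimensions has an extended CCVE if and only if at most one $d_i$ is odd.*

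*(ii) For every admissible game, almost every sufficiently small quadratic perturbation has finitely many CCVE. Their number is at least $G(-1)$ and is congruent to $G(-1)$ modulo 2.*

*(iii) Among games with polynomial costs of degree at most four, there is a nonempty open set of admissible games with exactly $G(-1)$ extended CCVE, all with finite slopes.*

The table compares this sharp bound with the quadratic bound of Appendix A.

| Dimensions | (1,1) | (1,2) | (2,2) | (2,3) | (3,3) | (1,1,1) | (2,2,2) |
|---|---|---|---|---|---|---|---|
| Quadratic games, $G(1)$ | 2 | 3 | 6 | 10 | 20 | 6 | 90 |
| Admissible games, $G(-1)$ | 0 | 1 | 2 | 2 | 0 | 0 | 6 |

### 3.1 Counting Equilibria by an Index

At each $x$, minimizing $\phi_{H(x)}$ gives consistent conjectures. In general they cannot be chosen continuously in $x$, so a fixed point argument in the actions alone is unavailable. We instead construct a vector field on actions and conjectures together.

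**Proposition 1.** *If $G(-1)\ne0$, every admissible game has an extended CCVE. In any dimensions, if all extended CCVE of an admissible game are regular, then they are finite in number and carry signs $\pm1$ that sum to $G(-1)$.*

*Proof.* Choose a Riemannian metric on $\mathcal S$, and give $M=X\times\mathcal S$ the product metric. For $\tau\in[0,1]$, put
$$H_i^\tau(x)=(1-\tau)H_i(x)+\tau I,\qquad N_i^\tau(x)=(1-\tau)N_i(x)+\tau x,$$
and define a vector field on $M$ by
$$F_\tau(x,E)=\Big(\sum_iP_i^\top H_i^\tau(x)N_i^\tau(x),\ \operatorname{grad}\phi_{H^\tau(x)}(E)\Big).$$
Multiplying the first component by $V_i^\top$ gives $V_i^\top H_i^\tau N_i^\tau$, which equals $(m_i-1)u_i$ at $\tau=0$. Together with (7), this shows that $F_0$ is locally a smooth invertible matrix times $(u,C)$. Its zeros are therefore the extended CCVE, and its nondegenerate zeros are the regular ones.

We next bound the zeros uniformly in $\tau$. The matrices $H_i^\tau$ have condition number at most $\kappa$. At a zero of $F_\tau$, Lemmas 1 and 3 give $\|P_i\|\le\sqrt\kappa$ and $P_iN_i^\tau=0$. Hence
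$$|x|=\Big|\sum_iP_i(x-N_i^\tau)\Big|\le\sqrt\kappa\sum_i|x-N_i(x)|.$$
By (2), this inequality fails for large $|x|$. All zeros of all $F_\tau$ thus lie in one compact set $K\subset M$.

The field $F_1$ is the gradient of $\psi=\frac12|x|^2+\phi_{(I,\dots,I)}$, which is proper and bounded below. Choose $a>\max_K\psi$. Then $M_a=\{\psi\le a\}$ is a compact manifold with boundary. Since $\psi$ has no critical values in $[a,\infty)$, the set $M_a$ is a deformation retract of $M$. By Lemma 3, $\chi(M_a)=G(-1)$.

Take a smooth function $\sigma:M_a\to[0,1]$ equal to $0$ near $K$ and to $1$ near the boundary. The field $\zeta\mapsto F_{\sigma(\zeta)}(\zeta)$ points outward along the boundary. It agrees with $F_0$ near $K$ and has no zeros outside $K$. The Poincaré–Hopf theorem [13] states that the indices of an outward-pointing field with isolated zeros sum to the Euler characteristic.

If $F_0$ has no zeros, it follows that $G(-1)=0$. If all its zeros are nondegenerate, they are finite in number by compactness, and each has index $\pm1$. $\square$

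### 3.2 A Quadratic Base Game

To attain the bound, we perturb a game whose equilibria can be listed. Let $X=U_1\oplus U_2\oplus\cdots$ be an orthogonal decomposition, and let $A$ be the symmetric matrix that acts on $U_k$ as multiplication by $k$. Given points $p_i\in X$, the *base game* has costs
$$q_i(x)=\tfrac12(x-p_i)^\top Q_i(x-p_i),\qquad Q_i=I+iA,\qquad i=1,\dots,n.$$
Call a splitting *undivided* if each $U_k$ lies in a single $E_i$.

**Lemma 4.** *The extended CCVE of the base game are the pairs $(\sum_iP_ip_i,E)$ in which $E$ is an orthogonal splitting into $A$-invariant subspaces. The undivided ones are regular. After a suitable rotation of the decomposition $(U_k)$, the undivided ones all have finite slopes.*

*Proof.* We have $C_{ij}=V_i^\top(I+iA)V_j$ and $C_{ji}^\top=V_i^\top(I+jA)V_j$. A constant invertible linear change turns the consistency equations into
$$V_i^\top V_j=0,\qquad V_i^\top AV_j=0\qquad(i<j).\tag{8}$$
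These say that $E$ is orthogonal and $A$-invariant. By (4), the remaining equations are $P_i(x-p_i)=0$, so $x=\sum_iP_ip_i$.

Choose orthonormal bases and write $AV_i=V_iA_i$. In the chart (6), the linearization of (8) is
$$Z_{ij}+Z_{ji}^\top=0,\qquad A_iZ_{ij}+Z_{ji}^\top A_j=0.$$
Hence $A_iZ_{ij}=Z_{ij}A_j$. For an undivided splitting, $A_i$ and $A_j$ have disjoint spectra, so $Z=0$. The linearization of $u=0$ then reads $W^\top\dot x=0$, so $\dot x=0$. This proves regularity.

For a fixed $d_i$-dimensional subspace, the rotations that make it transverse to $X_{-i}$ form an open dense set. Only finitely many subspaces occur in undivided splittings, so one rotation serves for all of them. $\square$

### 3.3 Games with the Fewest Equilibria

Now let $U_1,\dots,U_{\lfloor d/2\rfloor}$ be planes, with one additional line if $d$ is odd. When two players divide a plane between them, their lines can rotate together, which gives a circle of equilibria. We add a cubic term that removes all such equilibria.

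Let $(s_k,t_k)$ be orthonormal coordinates on the plane $U_k$. Let $p_i$ have coordinates $(i,0)$ on each plane and coordinate $0$ on the additional line. Define
$$h_i(s,t)=t\big(i(s^2+t^2)-i^2s\big),\qquad c_i(x)=\sum_{k=1}^{\lfloor d/2\rfloor}(1+ik)\,h_i(s_k,t_k).$$

**Proposition 2.** *There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $e_1,\dots,e_n$ be any smooth functions with $\|D^le_i(x)\|\le(1+|x|)^{4-l}$ for $l=1,2,3$. Then the game*
$$f_i=q_i+\varepsilon^2c_i+\varepsilon^3q_i^2+\varepsilon^4e_i$$
*has exactly $G(-1)$ extended CCVE, all regular. Their slopes are finite if $(U_k)$ is chosen as in Lemma 4. If the $e_i$ are polynomials of degree at most four, the game is admissible.*

*Proof.* Implied constants below are independent of $\varepsilon$ and $e$.

*Step 1: the equilibria lie in a fixed compact set.* Fix $i$ and put
$$y=x-p_i,\qquad\rho=1+|x|,\qquad w=1+2\varepsilon^3q_i(x).$$
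For $\varepsilon\le1$, the quantity $w$ lies between constant multiples of $1+\varepsilon^3\rho^2$. The function $\tilde f=q_i+\varepsilon^3q_i^2$ has
$$\nabla\tilde f=wQ_iy,\qquad\nabla^2\tilde f=wQ_i+2\varepsilon^3Q_iyy^\top Q_i.$$
Consequently $wQ_i\preceq\nabla^2\tilde f\preceq3wQ_i$, and $\nabla^2\tilde f\,y=\theta\nabla\tilde f$ with $\theta=3-2/w\in[1,3)$.

The remainder $R=f_i-\tilde f$ satisfies
$$\|\nabla^2R\|+\rho^{-1}|\nabla R|=O(\varepsilon^2\rho+\varepsilon^4\rho^2)=O(\varepsilon^{1/2}w),$$
where we used $2\varepsilon^{3/2}\rho\le1+\varepsilon^3\rho^2$. For small $\varepsilon$ and all $x$, it follows that
$$\tfrac12wQ_i\preceq H_i\preceq4wQ_i,\qquad y-\theta H_i^{-1}\nabla f_i=O(\varepsilon^{1/2}\rho).\tag{9}$$
For quartic polynomials, $H_ix-3\nabla f_i=O(\rho^2)$. Together with (9), this gives admissibility with $m_i=4$.

By (9), the condition numbers of the $H_i$ are uniformly bounded. At an extended CCVE, Lemma 1 gives $\|P_i\|=O(1)$ and $P_iH_i^{-1}\nabla f_i=0$. Applying $P_i$ to the second relation in (9) and summing over $i$ yields
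$$x=\sum_iP_ip_i+O\big(\varepsilon^{1/2}(1+|x|)\big).$$
So for small $\varepsilon$, all equilibria lie in a fixed compact subset of $X\times\mathcal S$.

*Step 2: limits of equilibria are undivided.* Consider a sequence of these games with $\varepsilon\to0$, and equilibria $(x,E)\to(x^0,E^0)$. The limit is an extended CCVE of the base game. Along the sequence,
$$H_i(x)=Q_i+\varepsilon^2\nabla^2c_i(x)+O(\varepsilon^3),\qquad P_i^\top H_iP_j=P_i^\top H_jP_j=0\quad(i\ne j).\tag{10}$$
The linear change used in (8) gives $P_i^\top YP_j=O(\varepsilon^2)$ for $i\ne j$ and $Y\in\{I,A\}$. Therefore
$$YP_i-P_i^\top Y=\sum_{j\ne i}\big(P_j^\top YP_i-P_i^\top YP_j\big)=O(\varepsilon^2).$$
Combining the two choices of $Y$, we obtain
$$AP_i-P_iA=O(\varepsilon^2).\tag{11}$$

Suppose $E^0$ is not undivided. Its subspaces are orthogonal and $A$-invariant, so some plane $U_k$ has an orthonormal basis $v\in E_i^0$, $v'\in E_j^0$ with $i\ne j$. Put $v_\varepsilon=P_iv$ and $v'_\varepsilon=P_jv'$. These vectors converge to $v$ and $v'$.

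By (11), $(A-kI)v_\varepsilon=O(\varepsilon^2)$, so $v_\varepsilon$ lies within $O(\varepsilon^2)$ of $U_k$. The same holds for $v'_\varepsilon$. The symmetric matrix
$$B=\frac{Q_i}{1+ik}-\frac{Q_j}{1+jk}$$
annihilates $U_k$, and hence $v_\varepsilon^\top Bv'_\varepsilon=O(\varepsilon^4)$. On the other hand, (10) gives
$$v_\varepsilon^\top\Big(\frac{H_i}{1+ik}-\frac{H_j}{1+jk}\Big)v'_\varepsilon=0.$$
Expand the Hessians by (10), divide by $\varepsilon^2$, and pass to the limit. The result is
$$v^\top\nabla^2(h_i-h_j)(s,t)\,v'=0,\tag{12}$$
where $(s,t)$ is the component of $x^0$ in $U_k$.

We now evaluate the left side of (12). After changing a sign if necessary, $v=(\cos\alpha,\sin\alpha)$ and $v'=(-\sin\alpha,\cos\alpha)$. Lemma 4 gives $(s,t)^\top=(i\,vv^\top+j\,v'v'^\top)(1,0)^\top$, that is,
$$2s-i-j=(i-j)\cos2\alpha,\qquad2t=(i-j)\sin2\alpha.$$
Moreover,
$$\nabla^2(h_i-h_j)(s,t)=(i-j)\begin{bmatrix}2t&2s-i-j\\2s-i-j&6t\end{bmatrix}.$$
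The left side of (12) therefore equals
$$(i-j)\big(2t\sin2\alpha+(2s-i-j)\cos2\alpha\big)=(i-j)^2\ne0,$$
a contradiction.

*Step 3: counting.* An undivided splitting assigns each $U_k$ to one player. A player of odd dimension must receive the additional line, so no assignment exists if two dimensions are odd. Otherwise, player $i$ receives $\lfloor d_i/2\rfloor$ planes and the odd player, if there is one, receives the line. By (5), there are $G(-1)$ undivided splittings in either case.

The corresponding equilibria of the base game are regular. As $\varepsilon\to0$, system (3) converges to that of the base game in $C^1$ on compact sets, uniformly in $e$. Each undivided equilibrium therefore has a neighborhood that, for all small $\varepsilon$, contains exactly one equilibrium of the perturbed game. That equilibrium is regular, and its slopes are finite if the limiting slopes are. Steps 1 and 2 exclude equilibria outside these neighborhoods for small $\varepsilon$. $\square$

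*Proof of Theorem 1.* Part (ii) follows from Lemmas 1 and 2 and Proposition 1. For part (iii), fix $\varepsilon$ in Proposition 2 and let the $e_i$ range over the polynomials of degree at most four with sufficiently small coefficients. Part (i) follows from Proposition 1, part (iii), and (5). $\square$

Nonexistence also excludes approximate consistency.

**Corollary 1.** *Suppose at least two $d_i$ are odd, and take a game from Theorem 1(iii). For every bounded set of joint actions there is $\delta>0$ such that, for all $x$ in the set and all conjectures written in orthonormal bases,*
$$\sum_i|u_i|+\sum_{i\ne j}\|C_{ij}\|\ge\delta.$$

*Proof.* The left side is continuous and nowhere zero on the product of a closed ball with the compact spaces of orthonormal frames. $\square$

Thus no method of updating affine conjectures can keep actions bounded while driving both residuals to zero. This applies, in particular, to the least squares rule proposed in [5], and it remains true if the slopes diverge.

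## 4. Examples

### 4.1 Two Scalar Players Who Cannot Both Be Right

Let $x=(x_1,x_2)\in\mathbb R^2$ and
$$f_1=\tfrac12|x|^2,\qquad f_2=\tfrac12|x|^2-x_1+\tfrac1{50}\big(x_2|x|^2-x_1x_2+|x|^4\big).$$
We have $H_2\succeq\big(1+\frac1{50}(4|x|^2-6|x|-1)\big)I\succeq0.9\,I$, and the game is admissible. Its only Nash equilibrium is the origin, which is stable under gradient play.

Let $E_2$ be spanned by $v=(\cos\alpha,\sin\alpha)$. The equation $C_{12}=0$ forces $E_1$ to be spanned by $v'=(-\sin\alpha,\cos\alpha)$. Then $u_1=0$ forces $x=rv$, and $u_2=0$ becomes
$$r-\cos\alpha+\tfrac1{50}\big(3r^2\sin\alpha-r\sin2\alpha+4r^3\big)=0.$$
The left side increases with $r$, by convexity. For $|r|\le3/2$, its last term has absolute value at most $0.435$. The unique root therefore satisfies $|r-\cos\alpha|\le0.435$. The remaining equation fails for every $\alpha$, because
$$C_{21}=v^\top H_2(rv)v'=\tfrac1{50}\big(1+2\cos\alpha\,(r-\cos\alpha)\big)>\tfrac1{400}.$$

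The same calculation describes what happens when the players take turns correcting their conjectures. Player 2 adopts $E_2=E_1^\perp$, and the actions are set to the resulting equilibrium $rv$. Player 1 then adopts $E_1=(H_2v)^\perp$, so the next conjecture of player 2 is the line through $H_2v$. Each round increases $\alpha$ by $\arctan(C_{21}/v^\top H_2v)$, which is a continuous, positive, periodic function of $\alpha$. The conjectured lines rotate forever.

### 4.2 Infinite Slopes

Genericity cannot be dropped from Theorem 1(ii). Take $d_1=d_2=2$ and $e=0$ in Proposition 2. Let $U_1$ be spanned by the first coordinate vectors of the two players, and $U_2$ by their second coordinate vectors.

The two undivided equilibria of the base game remain exact solutions of (3). Indeed, $V_i^\top\nabla q_i=0$ at these points, $\nabla h_i(i,0)=0$, and both $Q_i$ and $\nabla^2c_i$ preserve each $U_k$. By Proposition 2, there are no other equilibria for small $\varepsilon$. Both have infinite slopes, because each $U_k$ meets both action spaces nontrivially.

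## 5. Discussion and Conclusion

For fixed Hessians, consistent conjectures are critical points of a function on the space of splittings, and each mod 2 Betti number contributes to their count. When the Hessians vary with the joint action, equilibria are zeros of a vector field that need not be a gradient. Only the Euler characteristic then constrains their number from below, as Proposition 2 shows. This accounts for the change from $G(1)$ to $G(-1)$.

Our results concern existence and number. We do not claim that the guaranteed equilibria are stable under gradient learning or under revision of conjectures. The growth assumptions keep equilibria in a compact set, and we have not determined whether existence survives without them. When two or more dimensions are odd, it would also be interesting to know how many players can always hold correct conjectures at once.

## Appendix A. Links to Quadratic Games

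### A.1 The Sharp Count for Quadratic Costs

For two players, the following count is the number of choices of an invariant subspace in [4].

**Proposition 3.** *Every game with strongly convex quadratic costs has an extended CCVE. Almost every such game has at least $G(1)=d!/\prod_id_i!$ CCVE, and a nonempty open set of such games has exactly this number.*

*Proof.* The Hessians are constant. Let $p_i$ be the minimizer of $f_i$. By Lemmas 1 and 3, the extended CCVE are the pairs $(\sum_iP_ip_i,E)$ with $E$ a critical point of $\phi_H$. One exists because $\phi_H$ attains its minimum.

By Lemma 2, for almost every game all these equilibria are regular and have finite slopes. Since $C$ does not depend on $x$ and $D_xu=W^\top$ is invertible, regularity means that $E$ is a nondegenerate critical point of $\phi_H$. A proper Morse function that is bounded below has at least as many critical points as the sum of the mod 2 Betti numbers of its domain [12]. By Lemma 3, this sum is $G(1)$.

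For sharpness, take the base game with every $U_k$ a line. All its equilibria are undivided, so Lemma 4 gives exactly $G(1)$ of them, all regular and, after a rotation, with finite slopes. By (4), the equilibria of nearby quadratic games lie in a common compact set. The implicit function theorem then shows that the count is locally constant. $\square$

### A.2 When the Quadratic Models Suffice

For two players, nonexistence requires an eigenvalue collision in some local quadratic model.

**Proposition 4.** *Consider an admissible two-player game, and let $\lambda_1(x)\le\dots\le\lambda_d(x)$ be the eigenvalues of $H_2(x)^{-1}H_1(x)$. If $\lambda_{d_1}(x)<\lambda_{d_1+1}(x)$ for every $x$, then the game has an extended CCVE, whatever the parities of $d_1$ and $d_2$.*

*Proof.* Let $E_1(x)$ be the sum of the eigenspaces for the lowest $d_1$ eigenvalues, and let $E_2(x)$ be the sum of the others. These subspaces are orthogonal with respect to both Hessians, so $C_{12}$ and $C_{21}$ vanish. The spectral gap makes them continuous in $x$.

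By (2) and (4), the continuous map $T(x)=\sum_iP_i(x)\big(x-N_i(x)\big)$ is $o(|x|)$. It therefore maps a large closed ball into itself and has a fixed point by Brouwer's theorem. At that point $P_1N_1+P_2N_2=0$. The two terms lie in complementary subspaces, so both vanish, and (4) gives $u_1=u_2=0$. $\square$

In particular, an admissible game between two scalar players can lack an extended CCVE only if the two Hessians are proportional at some joint action.
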